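# Calibrating stratified incomplete U-processes at the cost of the statistic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Song, Chen and Kato test concavity of a regression function on $\mathbb R^d$ with the supremum of a stratified incomplete $U$-process. At bandwidth $b$, their bound on the bootstrap error is no better than $(nb^d)^{-1/8}$. It requires $nb^{3d/2}\to\infty$, a nondegenerate Hájek projection, and a calibration step that dominates the computation. We give a bootstrap that uses only a constant multiple of the statistic's kernel evaluations and has error $(nb^d)^{-1/2}$ up to logarithms. It needs no nondegeneracy, and it is valid simultaneously over windows containing as few as polylogarithmically many observations. We prove the same rate for the original bootstrap and show that the general bound is sharp up to a factor $\sqrt{\log n}$. The results yield a multiscale concavity test of nearly linear cost.

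## 1. Introduction

Let $X_i=(V_i,Y_i)$, $i\le n$, be independent draws from the model
$$Y=f(V)+\varepsilon,\qquad V\in\mathbb R^d,\qquad \mathbb E[\varepsilon\mid V]=0.$$
We wish to test whether $f$ is concave on a convex set $\mathcal V$. Abrevaya and Jiang [1] examine $r=d+2$ observations at a time. If one covariate vector is interior to the simplex spanned by the others, say $v_j=\sum_{i\ne j}\tau_iv_i$, put $w=\sum_{i\ne j}\tau_iy_i-y_j$. Otherwise put $w=0$. Under concavity $w$ has nonpositive mean, so a large local average of $w$, or of its sign, is evidence against the hypothesis.

### 1.1. The stratified test and its guarantee

Song, Chen and Kato [20] make these averages computable by sampling tuples separately in each region. They use a budget $N$ for the statistic and a budget $N_2$ per observation for the bootstrap. Their Theorem 2.3 bounds the bootstrap error by a multiple of
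$$\varrho_n'=\Big(\frac{D_n^{2r}K_n^7}{N\wedge N_2}\Big)^{1/8}+\Big(\frac{D_n^2K_n^7}{n}\Big)^{1/8}+\Big(\frac{D_n^3K_n^4}{n}\Big)^{2/7}.\tag{1}$$
Their master theorem for the concavity test [20, Theorem 3.2] is the case $D_n^2\asymp b^{-d}$, $K_n\asymp\log n$. The last term of (1) excludes windows with fewer than $n^{1/3}$ observations.

### 1.2. Our contributions

**Computational contributions.** In [20], $N_2$ must be large enough to make the Monte Carlo error of the estimated Hájek projection negligible. We instead choose it so that this error reproduces the sampling variance of the statistic. The resulting *matched bootstrap* samples at most $r^2N$ tuples per stratum on average. A scan over dyadic cubes of all admissible sizes then takes $O(n\log^2n)$ evaluations of $w$, calibration included.

**Statistical contributions.** For the procedure and hypotheses of [20, Theorem 2.3], we replace (1) by
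$$\Big(\frac{D_n^2K_n^4}{n}\Big)^{1/2}+\Big(\frac{D_n^{2r}K_n^6}{N}\Big)^{1/2}+\Big(\frac{D_n^{2r-2}K_n^3}{N_2}\Big)^{1/2}\ \le\ 3(\varrho_n')^4.\tag{2}$$
The bandwidth condition becomes $nb^d\gg\log^4n$, and in the general setting $\log^3 n$ observations per window do not suffice. The matched bootstrap has no third term. It also allows degenerate kernels and a different scale and budget in each stratum. A test with several bandwidths is proposed in [20] without a formal theorem, and we prove one for our version.

**Technical contributions.** We show that a VC type class is close to a finite class once a few observations are deleted. This replaces the maximal inequalities of [20]. We also prove that Gaussian orthant probabilities concentrate when the covariance matrix is random and possibly singular.

### 1.3. Related work

The theory in [20] builds on Chen and Kato [3, 4]. Imai and Koike [15] study complete high-dimensional $U$-statistics with kernels depending on $n$. Sturma, Drton and Leung [21] use budgets of order $n$ to handle unknown degeneracy. Monte Carlo inflation of jackknife variances is familiar from bagging [22], and Cattaneo, Crump and Jansson [2] retune a variance estimator to correct a similar double counting.

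For independent sums with arbitrary covariance, Gao and Zhang [11] and Lopes and Masini [17] recently improved the $n^{-1/4}$ rate of [6]. Chernozhukov, Chetverikov, Kato and Koike [7] and He and Cheng [14] obtained the sharp rate, which we use. The bootstrap bound of [17] requires differences of coordinates to be sub-Gaussian relative to their own standard deviations. This does not hold uniformly for indicators of nearly identical windows, so we need a separate argument.

### 1.4. Organization of the paper

Section 2 gives the general results. Sections 3 and 4 treat the concavity test and its cost. The longer proofs are in the appendices.

### 1.5. Notation

The letter $\iota$ ranges over $r$-subsets of $[n]$, and $P^{r-\ell}h$ is $h$ with $r-\ell$ arguments integrated out. The average of $h(X_\iota)$ over all $\iota$ is $U_n(h)$, and its average over $\iota\ni k$ is $U^{(k)}(h)$. We write $\Phi_S(y)=\mathbb P(N(0,S)\le y)$, $\langle S,B\rangle=\operatorname{tr}(SB)$, and $\preceq$ for the semidefinite order. Probability given the data and all sampling plans is $\mathbb P^*$. Unless stated otherwise, $c$ and $C$ depend only on $r$.

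## 2. Stratified incomplete U-processes

### 2.1. Test statistics

Let $X_1,\dots,X_n$ be i.i.d. with law $P$ on a space $\mathcal X$, where $n\ge2r\ge4$. Let $\mathcal H_1,\dots,\mathcal H_M$ be classes of symmetric kernels on $\mathcal X^r$. We take them countable, which is the role of the measurability condition in [20].

Stratum $m$ has a budget $N_m$ with $p_m=N_m/\binom nr\le1/2$. Draw independent Bernoulli$(p_m)$ variables $Z_\iota^{(m)}$, with total $\hat N_m$. For $h\in\mathcal H_m$ put
$$U'(h)=\frac1{\hat N_m}\sum_\iota Z^{(m)}_\iota h(X_\iota),\qquad \mathbb M=\max_m\sup_{h\in\mathcal H_m}\sqrt n\,\{U'(h)-P^rh\},$$
with $0/0=0$.

### 2.2. Bootstrap calibration

For each $k$, $m$ and $\iota\ni k$, draw a further independent Bernoulli$(q_m)$ variable $Z_\iota^{(k,m)}$. Put $N_m'=q_m\binom{n-1}{r-1}$, which is the $N_2$ of [20]. Let $\mathbb G^{(k)}(h)$ be the average of $h$ over the $\hat N^{(k)}_m$ tuples selected for $k$, and let $\bar{\mathbb G}(h)$ be its mean over $k$. With independent standard normal multipliers, the bootstrap of [20] is
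$$\mathbb U^\#(h)=\frac r{\sqrt n}\sum_k\xi_k\{\mathbb G^{(k)}(h)-\bar{\mathbb G}(h)\}+\sqrt{\frac n{N_m\hat N_m}}\sum_\iota\xi^{(m)}_\iota Z^{(m)}_\iota\{h(X_\iota)-U'(h)\}.$$

The second sum supplies the sampling variance $(n/N_m)\operatorname{Var}h$. The first already carries a Monte Carlo variance of about $(r^2/N'_m)\operatorname{Var}h$, also independent across strata. These agree when $N_m'=r^2N_m/n$, that is, when $q_m=rp_m$. We therefore define the matched bootstrap by
$$q_m=rp_m\wedge1,\qquad \mathbb U^\flat(h)=\frac r{\sqrt n\,N_m'}\sum_k\xi_k\sum_{\iota\ni k}Z^{(k,m)}_\iota\{h(X_\iota)-U'(h)\}.\tag{3}$$
Write $\mathbb M^\#$ and $\mathbb M^\flat$ for the suprema of the two processes.

### 2.3. Approximation results

We assume the following for every $m$ and $h\in\mathcal H_m$.

**(VC)** $\mathcal H_m$ has an envelope $H_m$ such that $N(\mathcal H_m,L^2(Q),\epsilon\|H_m\|_{Q,2})\le(A/\epsilon)^\nu$ for all $\epsilon\in(0,1)$ and finitely discrete probability measures $Q$. Here $A,\nu\ge1$.

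**(L)** There are $a_m>0$ and $\rho_m\in(0,1]$ such that $P^r|h|\le a_m$ and $\|P^{r-\ell}H_m\|_\infty\le a_m\rho_m^{-\ell}$ for $1\le\ell\le r$.

**(V)** There are $0\le\sigma_A\le\sigma_B\le1$, with $\sigma_B>0$, such that $\operatorname{Var}(P^{r-1}h)\ge\sigma_A^2a_m^2/\rho_m$ and $\operatorname{Var}(h)\ge\sigma_B^2a_m^2/\rho_m^r$.

Think of $\rho_m$ as the probability of a window. Put $K=\nu\log(A\vee n\vee M)$ and define the local sample size and budgets
$$n_m=n\rho_m,\qquad\lambda_m=N_m\rho_m^r,\qquad\mu_m=N_m'\rho_m^{r-1}.$$
Our bounds involve the ratio of one observation's influence to the standard deviation:
$$e_m=\frac1{n_m}+\frac K{\lambda_m},\qquad s_m^2=\frac{\sigma_A^2}{n_m}+\frac{\sigma_B^2}{\lambda_m},\qquad\delta=\max_m\frac{e_m}{s_m}.$$

**Theorem 2.1.** *Assume (VC), (L) and (V). Each of the following holds with probability at least $1-C/n$.*

*(a) The matched bootstrap satisfies*
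$$\sup_t|\mathbb P(\mathbb M\le t)-\mathbb P^*(\mathbb M^\flat\le t)|\le CK^2\delta.$$

*(b) If $\sigma_A>0$, then for any $q_m\in(0,1]$,*
$$\sup_t|\mathbb P(\mathbb M\le t)-\mathbb P^*(\mathbb M^\#\le t)|\le CK^2\delta+\frac{CK^{3/2}}{\sigma_A\min_m\sqrt{\mu_m}}.$$

*Proof.* See Appendix C. ∎

Part (a) permits $\sigma_A=0$. Taking $\lambda_m=Kn_m$ then gives the bound $CK^{5/2}/(\sigma_B\min_m\sqrt{n_m})$.

**Corollary 2.2.** *Under the hypotheses of [20, Theorem 2.3], its conclusion holds with probability at least $1-C/n$ and with (1) replaced by the left side of (2). The constant depends on the same quantities as there.*

*Proof.* Their condition (MT-∞) gives (L) and (V) with $a_m=D_n^{-1}$, $\rho_m=D_n^{-2}$, $\sigma_B=\sqrt{c_0}$ and $\sigma_A=\underline\sigma\wedge\sigma_B$. Their (MB) gives $K\le CK_n$. Apply (b), using $e_m/s_m\le1/(\sigma_A\sqrt{n_m})+K/(\sigma_B\sqrt{\lambda_m})$. They center at $\mathbb EU'(h)$, which differs from $P^rh$ by at most $a_m\exp(-N)\le a_me_m$. This is absorbed by the remainder in (9) below. ∎

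**Remark 2.3.** If $|P^rh|\le C_1a_m\sqrt{Ke_m}$ for all $m$ and $h\in\mathcal H_m$, then (a) also holds with $U'(h)$ omitted from (3), and with $C$ depending on $C_1$. This is checked in Step 2 of the proof.

**Proposition 2.4.** *Let $J$ be an integer such that $\bar n=n/J\in[\log^2n,\sqrt n]$. There is an example with $r=2$, $M=1$, $K=\log n$, $\sigma_A=\sigma_B=1/2$, $n_1=\bar n\asymp\mu_1$ and $\delta\asymp\bar n^{-1/2}$ in which, with probability tending to one, both distances in Theorem 2.1 exceed $c\min\{1,K^{3/2}\delta\}$.*

*Proof.* See Appendix D. ∎

A factor $\sqrt K$ between the upper and lower bounds remains open. We do not treat the abstract finite-moment conditions of [20, Section 6], but Remark 3.3 covers unbounded noise in the concavity test.

## 3. Local simplex tests: statistical guarantees

We begin with the original test. The proof of [20, Theorem 3.2] verifies the hypotheses of Corollary 2.2 with $D_n=Cb^{-d/2}$ and $K_n\le C\log n$. That verification does not use the lower bound on $b$, so we obtain the following.

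**Corollary 3.1.** *In [20, Theorem 3.2], replace the bandwidth condition (C3) by $b\le1$ and allow any admissible budgets. With probability at least $1-C/n$, the bootstrap error is at most*
$$C\Big\{\frac{\log^2n}{\sqrt{nb^d}}+\frac{\log^3n}{\sqrt{Nb^{dr}}}+\frac{\log^{3/2}n}{\sqrt{N_2b^{d(r-1)}}}\Big\},$$
*where $C$ depends on the constants in the remaining assumptions.*

### 3.1. Assumptions for the multiscale test

A *window* is a set $W=v+\Lambda[0,1)^d\subset\mathcal V$ with $\Lambda$ invertible, and $|W|$ is its volume. With $\phi$ the identity or the sign function, put
$$h_W=\phi(w)\,|W|^{1/2-r}\prod_{k=1}^r1\{v_k\in W\}.$$
Let $\mathcal W$ be a family of at most $n^{C_0}$ windows with $\underline n=n\min_W|W|\ge\log^5n$. We assume (C1) and the version of (C2) corresponding to $\phi$.

**(C1)** $\mathcal V\subset[0,1]^d$. On $\mathcal V$, $|f|\le C_0$ and the density of $V$ lies in $[1/C_0,C_0]$.

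**(C2-id)** $|\varepsilon|\le C_0$ and $\operatorname{Var}(\varepsilon\mid V)\ge1/C_0$.

**(C2-sg)** Given $V$, $\varepsilon$ is symmetric and exceeds $2\sup_{\mathcal V}|f|$ with probability at least $1/C_0$.

Each window is its own stratum, with $N_W=n|W|^{1-r}\log n$. Let $c_\alpha$ be the conditional $(1-\alpha)$-quantile of $\mathbb M^\flat$, computed with $U'$ omitted from (3). We reject when $\max_W\sqrt n\,U'(h_W)>c_\alpha$.

### 3.2. Size validity and power consistency

**Theorem 3.2.** *Put $\varrho_n=(\log^5n/\underline n)^{1/2}$. There is $C=C(d,C_0)$ such that the following hold for $n\ge C$ and $\alpha<1/2$.*

*(a) If $f$ is concave on $\mathcal V$, the rejection probability is at most $\alpha+C\varrho_n$. If $f$ is affine, it is within $C\varrho_n$ of $\alpha$.*

*(b) If $\sqrt n\,P^rh_W\ge C\sqrt{\log(n/\alpha)}$ for some $W\in\mathcal W$, the rejection probability is at least $1-C/n$.*

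*(c) Let $\phi$ be the identity and $\theta>0$. If $u\mapsto f(v+\Lambda u)-\theta u_1^2$ is uniformly within $\theta/C$ of a convex function on $[0,1)^d$, then $P^rh_W\ge\theta|W|^{1/2}/C$.*

*Proof.* See Appendix D. ∎

The corresponding power condition in [20] has a positive power of $n$ in place of $\sqrt{\log n}$.

Elongated windows also detect saddles. Let $(\Lambda_i)$ be a dense sequence of invertible matrices. Take all cells of the lattices $2^{-j}\Lambda_i\mathbb Z^d$, with $i\le\log n$ and $j\ge0$, that lie in $\mathcal V$ and have $n|W|\ge\log^6n$. Suppose a fixed $f$ is $C^2$ near an interior point where its Hessian has a positive eigenvalue, with eigenvector $z$. Choose $\Lambda_i$ close to $(z,0,\dots,0)$ and then $j$ large. By Taylor's formula, (c) applies to a fixed window, so the identity test is consistent. The smooth alternatives in [20] are required to have a positive definite Hessian at some point.

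**Remark 3.3.** Replace $|\varepsilon|\le C_0$ by $\mathbb E[|\varepsilon|^q\mid V]\le C_0$ for some $q>2$. Then (a) holds with error $C(B\varrho_n+nB^{-q})$ for every $B\ge C$, where $C$ also depends on $q$.

Indeed, put $\kappa=\mathbb E[\varepsilon1\{|\varepsilon|\le B\}\mid V]$, so that $|\kappa|\le C_0B^{1-q}$. Let $\varepsilon'$ equal $-B\operatorname{sign}\kappa$ with conditional probability $|\kappa|/(B+|\kappa|)$, and $\varepsilon1\{|\varepsilon|\le B\}$ otherwise. Then $\varepsilon'$ is conditionally centered, its conditional variance is at least $1/(2C_0)$, and $\mathbb P(\varepsilon'\ne\varepsilon)\le2C_0B^{-q}$. The proof of (a) applies to $\varepsilon'$ with $a_m$ and $1/\sigma_B$ multiplied by $B$.

## 4. Local simplex tests: computation

As in [20], only tuples inside a window need to be generated, and the others enter $\hat N_W$ through one binomial draw. The statistic and the matched bootstrap together use, on average, at most
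$$\sum_W(1+r^2)N_W(C_0|W|)^r\le Cn\log n\sum_W|W|$$
evaluations of $w$. The coefficient of $\xi_k$ in window $W$ vanishes unless $V_k\in W$. Each bootstrap draw therefore costs $O(n+n\sum_W|W|)$ on average.

For all admissible dyadic cubes, this is $O(n\log^2n)$ evaluations and $O(n\log n)$ operations per draw. The elongated windows cost one more logarithm. For a single bandwidth, the calibration cost given in [20] is $O(Mn^{1+\kappa'}b^{-d}\log n)$, plus $O(Mn)$ per draw, with $M\asymp b^{-d}$ and $\kappa'>0$.

## Appendix A. Inequalities for local kernels

### A.1. A moment inequality

Call a symmetric $f$ on $\mathcal X^k$, $k\le r$, *$\rho$-local* if $\|P^{k-\ell}|f|\|_\infty\le\rho^{-\ell}$ for $0\le\ell\le k$. Let $\pi_jf$ be its Hoeffding projections. Split $[n]$ into groups $G_1,\dots,G_k$ whose sizes differ by at most one, with empirical measures $P_{G_l}$. Put $U^\times(f)=(P_{G_1}\otimes\dots\otimes P_{G_k})f$.

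**Lemma A.1.** *Let $f$ be $\rho$-local, $2\le q\le n\rho/(2k)$, and $U\in\{U_n,U^\times\}$. Then*
$$\Big\|U(f)-P^kf-\frac kn\sum_i\pi_1f(X_i)\Big\|_q\le\frac{Cq}{n\rho},\qquad \|U(f)-P^kf\|_q\le C\sqrt{\frac{qP^k|f|}{n\rho}}+\frac{Cq}{n\rho}.$$

*Proof.* Round $q$ up to an even integer. Fix $j\ge2$ and put $\varphi=(\rho/2)^j\pi_jf$. By inclusion–exclusion, integrating any $t\ge0$ arguments out of $|\varphi|$ gives at most $\rho^t$. Let $S$ be the sum of $\varphi$ over any set of ordered $j$-tuples of distinct observations, and expand $\mathbb ES^q$.

By degeneracy, a nonzero term uses each of its indices at least twice. It therefore has $u\le u_0=jq/2\le n\rho$ distinct indices. Integrate out the variables that first appear in its last tuple, then those that first appear in the preceding tuple, and so on. This bounds the term by $\rho^u$. Hence
$$\mathbb ES^q\le\sum_{u\le u_0}\binom nuu^{2u_0}\rho^u\le u_0^{2u_0}\Big(\frac{3n\rho}{u_0}\Big)^{u_0}.$$
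The Hoeffding components of order $j$ of either average thus have $L^q$ norm at most $C(q/n\rho)^{j/2}$. The two linear components differ by at most $C/(n\rho)$, because $|\pi_1f|\le2/\rho$. This proves the first bound. The second follows from Bernstein's inequality and $\operatorname{Var}(\pi_1f)\le P^k|f|/\rho$. ∎

Suppose $f$ on $\mathcal X^r$ satisfies the locality bounds for $\ell\ge1$. Then $\rho f(x,\cdot)$ is $\rho$-local for almost every $x$. Conditioning on $X_k$ gives, for $2\le q\le n\rho/(2r)$,
$$\|U^{(k)}(|f|)\|_q\le C/\rho.\tag{4}$$

### A.2. A discretization lemma

The next proof combines the ghost sample argument for ε-nets [13] with the use of maximal disjoint families, as in [16].

**Lemma A.2.** *Assume (VC) and $H_m\le1$ almost everywhere. There is a deterministic map $h\mapsto h^\circ$ from $\mathcal H_m$ onto a subset of at most $\exp(CK)$ elements, with $P^r|h-h^\circ|\le n^{-r-1}$, that has the following property. With probability at least $1-1/(nM)$, every $h$ admits a set $E_h\subset[n]$ with $|E_h|\le7r\nu$ and*
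$$|h-h^\circ|(X_\iota)\le n^{-r-1}\quad\text{whenever }\iota\cap E_h=\emptyset.$$

*Proof.* Put $R=\lceil A\vee n\vee M\rceil$, $\tau=R^{-r-1}$, $T=R^{2r+8}$ and $k=\lceil4\nu\rceil+2$. Take a maximal $\tau/(4T)$-separated subset in $L^2(P^r)$. By the law of large numbers and (VC), it has at most $(8AT/\tau)^\nu$ elements. Let $h^\circ$ be a nearest one, and put $\mathcal F=\{|h-h^\circ|\}$. We may assume $k\le n$.

Draw $k+T$ independent points from $P^r$. For a $k$-subset $I$ of them, let $\mathcal A_I$ be the event that some $f\in\mathcal F$ exceeds $\tau$ on $I$ and is at most $\tau/2$ at the other points. Witnesses for distinct $I$ are more than $\tau/(2\sqrt{k+T})$ apart in empirical $L^2$. Covering $h$ and $h^\circ$ separately, we see that at most $(8A\sqrt{2T}/\tau)^{2\nu}\le T^{2\nu}$ of these events occur. By exchangeability, $\mathbb P(\mathcal A_I)\le T^{2\nu}/\binom{k+T}k$.

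By Markov's inequality, a fixed $f$ is at most $\tau/2$ at $T$ fresh points with probability at least $1/2$. So some $f$ exceeds $\tau$ on $k$ given disjoint tuples with probability at most $2T^{2\nu}k!/T^k$. There are at most $n^{rk}/k!$ such families, and
$$2T^{2\nu}(n^r/T)^k\le2T^{2\nu-k/2}\le2/T\le1/(nM).$$
Outside this event, let $E_h$ be the union of a maximal disjoint family of tuples on which $|h-h^\circ|>\tau$. ∎

## Appendix B. Gaussian probabilities with a random covariance

We use three known results in $\mathbb R^p$. The constants are absolute, and $S$ has unit diagonal.

**(G1)** [5] For $\epsilon>0$, $\Phi_S(y+\epsilon\mathbf 1)-\Phi_S(y)\le C\epsilon\sqrt{\log(3p)}$.

**(G2)** [6, Proposition 2.1] $\sup_y|\Phi_S(y)-\Phi_{S'}(y)|\le C\max_{j,k}|S_{jk}-S'_{jk}|^{1/2}\log(3p)$.

**(G3)** [14, Corollary 1.3]; see also [7]. If independent centered vectors $\zeta_i$ have total covariance $S$, then for every $q>2$,
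$$\sup_y\Big|\mathbb P\Big(\sum_i\zeta_i\le y\Big)-\Phi_S(y)\Big|\le C\Big(\sum_i\mathbb E\|\zeta_i\|_\infty^q\Big)^{1/q}\log^{3/2}(3p).$$
An independent Gaussian summand may be left out of the right side, since it can be split into arbitrarily many small pieces.

### B.1. The influence of one covariance summand

In this appendix $0<\delta\le1/2$ is arbitrary, $L\ge\log(3p/\delta)$, and $\eta=C_1\delta\sqrt L$ for a large absolute constant $C_1$. Define
$$F(x)=\Big(1+\sum_j\exp(x_j/\eta)\Big)^{-1},\qquad F_S(x)=\mathbb EF(x+N(0,S)),\qquad\psi_j=-\partial_jF_S,$$
$$Q_S=\sum_j\Big(\frac{2\nabla\psi_j\nabla\psi_j^\top}{\psi_j}-\nabla^2\psi_j\Big).$$
This smoothing is used in [7, 11]. The form $Q_S$, its stability under shifts and its trace bound come from [14, 17], which build on [9, 11]. We prove the versions needed here and add stability under removal of a covariance summand.

**Lemma B.1.** *Suppose $1/2\le S_{jj}\le2$, $0\preceq B\preceq S$ and $B_{jj}\le\delta^2$ for all $j$. At every $x$,*
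$$Q_S\succeq0,\qquad\langle S,Q_S\rangle\le CL^{3/2},\qquad(F_S-F_{S-B})^2\le C\delta^2\sqrt L\,\langle B,Q_S\rangle.$$

*Proof.* Steps 1 and 2 hold for every $S\succeq0$. Put $\alpha_j=\nabla\log\psi_j$ and $\Gamma_j=-\nabla^2\log\psi_j$. The $j$th term of $Q_S$ is $Q_{j,S}=\psi_j(\alpha_j\alpha_j^\top+\Gamma_j)$.

*Step 1: shifts.* Write $-\partial_jF=\exp(-\Psi)$. Then $\exp(-\Psi)\le1/\eta$, $\|\nabla\Psi\|_1\le3/\eta$, and
$$v^\top\nabla^2\Psi\,v=\eta^{-2}\sum_{k,l=0}^p\pi_k\pi_l(v_k-v_l)^2\le2\|v\|_\infty^2/\eta^2,$$
where $\pi_0=F$, $\pi_k=F\exp(x_k/\eta)$ and $v_0=0$.

Let $U=S^{1/2}$, and let $\mu$ have density proportional to $\exp(-\Psi(x+U\xi)-|\xi|^2/2)$. Differentiation gives $v^\top\Gamma_jv=\mathbb E_\mu v^\top\nabla^2\Psi\,v-\operatorname{Var}_\mu(v\cdot\nabla\Psi)$. Let $\mathcal L$ be the diffusion generator of $\mu$. Since $\mathcal LC_c^\infty$ is dense among centered functions in $L^2(\mu)$ [8],
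$$\operatorname{Var}_\mu(u)=\sup_{\varphi\in C_c^\infty}\mathbb E_\mu\{2\nabla u\cdot\nabla\varphi-(\mathcal L\varphi)^2\}.$$
Bochner's identity for $\mathbb E_\mu(\mathcal L\varphi)^2$ now yields
$$v^\top\Gamma_jv=\inf_\varphi\mathbb E_\mu\big[(v-U\nabla\varphi)^\top\nabla^2\Psi\,(v-U\nabla\varphi)+|\nabla\varphi|^2+\|\nabla^2\varphi\|_{HS}^2\big].$$
In particular, $0\le v^\top\Gamma_jv\le2\|v\|_\infty^2/\eta^2$.

Shift $x$ by $z$ and put $t=\|z\|_\infty/\eta$. Then $\psi_j$, $\nabla^2\Psi$ and the density of $\mu$ change by factors of at most $\exp(3t)$, $\exp(4t)$ and $\exp(6t)$. So $\Gamma_j$ changes by a factor of at most $\exp(10t)$. Integrating $v^\top\Gamma_jz$ along the segment and using Cauchy–Schwarz gives
$$\{v\cdot(\alpha_j(x+z)-\alpha_j(x))\}^2\le2t^2\exp(10t)\,v^\top\Gamma_j(x)v.\tag{5}$$
Hence $Q_{j,S}(x+z)$ and $Q_{j,S}(x)$ are within a factor $2\exp(15t)$ of each other.

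*Step 2: adding covariance.* Now let $z\sim N(0,B)$. Passing from $S$ to $S+B$ replaces $\psi_j(x)$ by $\mathbb E\psi_j(x+z)$. Therefore
$$v^\top\{\mathbb EQ_{j,S}(x+z)-Q_{j,S+B}(x)\}v=2\min_{c\in\mathbb R}\mathbb E\big[\psi_j(x+z)\{v\cdot\alpha_j(x+z)-c\}^2\big].$$
Take $c=v\cdot\alpha_j(x)$ and use (5). The sub-Gaussian norm of $t$ is at most $C/C_1$, so for large $C_1$,
$$Q_{S+B}\succeq\mathbb E\big[\tfrac12\exp(-15t)-4t^2\exp(13t)\big]Q_S\succeq\tfrac14Q_S.\tag{6}$$

*Step 3: the trace.* By continuity we may take $S$ nonsingular. Let $\tau_j=\eta\log(E_j/E_0)$ for independent standard exponentials $E_0,\dots,E_p$. Then $F_S(x)=\mathbb E\Phi_S(\tau-x)$, and (G1) gives $\sum_j\psi_j\le C\sqrt L$.

Gaussian integration by parts gives $U\alpha_j=\mathbb E_\mu\xi$. The density of $\mu$ relative to the standard Gaussian law is at most $1/(\eta\psi_j)$. Jensen's inequality applied to $\exp(\xi\cdot U\alpha_j)$ then gives $\alpha_j^\top S\alpha_j\le2\log(1/\eta\psi_j)$. Thus
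$$\sum_j\psi_j\alpha_j^\top S\alpha_j\le2L\sum_j\psi_j+2\le CL^{3/2}.$$

Each $\langle S,Q_{j,S}\rangle$ is nonnegative, so we may weight it by $\sqrt{S_{jj}}$. After rescaling and conditioning on $\tau$, it remains to bound $\mathcal T=-\sum_j\langle R,\nabla^2\partial_j\Phi_R(y)\rangle$ from above for a correlation matrix $R$. Write $\Phi=\Phi_R$. The identity $\sum_kR_{jk}\partial_{jk}\Phi=-y_j\partial_j\Phi$ gives
$$\mathcal T=\sum_j(1-y_j^2)\partial_j\Phi+\sum_{j<k}(y_j+y_k)(1-R_{jk})\partial_{jk}\Phi.$$
The first sum is at most $C\sqrt L$.

For the second, write $R_{jk}=u_j\cdot u_k=\cos\theta_{jk}$ with linearly independent unit vectors $u_j$. Let $z_{jk}$ be the point nearest the origin with $u_j\cdot z=y_j$ and $u_k\cdot z=y_k$. Put $\beta_{jk}=\sin\theta_{jk}\,\partial_{jk}\Phi\in[0,\exp(-|z_{jk}|^2/2)]$. Since $|y_j+y_k|\le2|z_{jk}|\cos(\theta_{jk}/2)$, the $(j,k)$ term is at most $|z_{jk}|\theta_{jk}\beta_{jk}$.

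Add the open cone spanned by $u_j,u_k$ to the $(j,k)$ face of the polyhedron $\{z:u_l\cdot z\le y_l\ \forall l\}$. The resulting sets are disjoint, by uniqueness of the nearest point and linear independence. Integrating over a sector of radius $1/(1+|z_{jk}|)$ shows that each has Gaussian measure at least $c\,\theta_{jk}\beta_{jk}/(1+|z_{jk}|)^2$. Pairs with $|z_{jk}|\le3\sqrt L$ therefore contribute at most $CL^{3/2}$. The other pairs contribute at most $C$.

*Step 4: the influence.* We have $F_S-F_{S-B}=\frac12\int_0^1\langle B,\nabla^2F_{S-\theta B}\rangle\,d\theta$. At the covariance $S'=S-\theta B$, whose diagonal is at least $1/4$, Cauchy–Schwarz gives
$$\langle B,\nabla^2F_{S'}\rangle^2=\Big(\sum_j\psi_j(B\alpha_j)_j\Big)^2\le\delta^2\Big(\sum_j\psi_j\Big)\langle B,Q_{S'}\rangle\le C\delta^2\sqrt L\,\langle B,Q_{S'}\rangle.$$
Finally, $Q_{S'}\preceq4Q_S$ by (6). ∎

### B.2. Concentration

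**Proposition B.2.** *Let the matrix $\hat S$ be a function of $T$ independent variables. Suppose that $0\preceq B_k\preceq\hat S$, that $\hat S-B_k$ does not depend on the $k$th variable, and that $\sum_kB_k\preceq r\hat S$. Suppose the event*
$$\mathcal E=\{1/2\le\hat S_{jj}\le2\text{ and }(B_k)_{jj}\le\delta^2\text{ for all }j,k\}$$
*has probability at least $1-\epsilon$. Then for each fixed $y$, with probability at least $1-3\exp(-L)-3T\epsilon/\delta$,*
$$|\Phi_{\hat S}(y)-\mathbb E\Phi_{\hat S}(y)|\le C\delta L^2.$$

*Proof.* We may assume $\epsilon\le\delta$. Put $d_k=F_{\hat S}(-y)-F_{\hat S-B_k}(-y)$. By Lemma B.1, $\sum_kd_k^21_{\mathcal E}\le b^2$ with $b=C\delta L$. Let $\mathbb E_k$ denote expectation given the first $k$ variables. Then
$$F_{\hat S}(-y)-\mathbb EF_{\hat S}(-y)=\sum_k(\mathbb E_k-\mathbb E_{k-1})[d_k1_{\mathcal E}]+\sum_k(\mathbb E_k-\mathbb E_{k-1})[d_k1_{\mathcal E^c}].$$
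The second sum has $L^1$ norm at most $2T\epsilon$.

The first sum is a martingale with increments at most $2b$. For nonnegative $W_k$, we have $\|\sum_k\mathbb E_{k-1}W_k\|_L\le L\|\sum_kW_k\|_L$ [12]. Its predictable variation is therefore at most $3Lb^2$ outside an event of probability $\exp(-L)$. Freedman's inequality [10] bounds the martingale by $CLb$ outside a further event of probability $2\exp(-L)$.

Finally, $F(x)$ is within $p\exp(-L)$ of $1\{x\le0\}$ unless $|\max_jx_j|\le\eta L$. By (G1), $|F_{\hat S}(-y)-\Phi_{\hat S}(y)|\le C\delta L^2$ on $\mathcal E$. ∎

## Appendix C. Proof of Theorem 2.1

We may assume that $K^2\delta$, and in (b) also $K^{3/2}/(\sigma_A\min_m\sqrt{\mu_m})$, is below a small constant. Since $s_m^2\le2\sigma_B^2/(n_m\wedge\lambda_m)$ and $e_m\ge1/(n_m\wedge\lambda_m)$,
$$\{\sigma_B^2(n_m\wedge\lambda_m)\}^{-1}\le2\delta^2.\tag{7}$$
So $\delta^2\ge1/(2n)$. Moreover $n_m$, $\lambda_m$, and in (b) also $\mu_m$, exceed any prescribed multiple of $K$. Put $\lambda_m'=n_m\mu_m$. In (a) we have $\lambda_m'\ge\lambda_m$, so in both cases $K/\lambda_m'\le e_m$.

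Divide the kernels of $\mathcal H_m$ by $a_m$. Within a stratum we often omit $m$. We write *w.h.p.* when the exceptional probability is at most $\exp(-C_*K)$, where $C_*$ can be made arbitrarily large by enlarging the other constants. Union bounds over $\exp(CK)$ events are then harmless. Moments are taken of an order $q>2$ with $q\asymp K$, so $L^q$ bounds also hold w.h.p.

**Step 1: discretization.** By Bernstein's inequality, w.h.p.
$$|\hat N/N-1|\le C\sqrt{K/\lambda},\qquad\sum_k\hat N^{(k)}\le2nN',\qquad\max_k\hat N^{(k)}\le C(N'+K).$$
In (b), also $|\hat N^{(k)}/N'-1|\le C\sqrt{K/\mu}$. Put $H=\sup_{h\in\mathcal H_m}|h|$. W.h.p., for every $i$,
$$\frac1N\sum_{\iota\ni i}Z_\iota H(X_\iota)+\frac1{nN'}\sum_{\iota\ni i}\sum_{k\in\iota}Z_\iota^{(k)}H(X_\iota)\le Ce_m.\tag{8}$$
Indeed, given the data, the mean is at most $CU^{(i)}(H)/n\le C/n_m$ by (4). The summands are at most $1/\lambda$ or $1/\lambda'$.

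Apply Lemma A.2 to $\rho^r\mathcal H_m$, noting that $\rho^{-r}\le n^r$. Use (8) for the tuples meeting $E_h$. With probability at least $1-C/n$, every $f=h-h^\circ$ in every stratum satisfies
$$P^r|f|+\frac1N\sum_\iota Z_\iota|f(X_\iota)|+\frac1{nN'}\sum_k\sum_{\iota\ni k}Z_\iota^{(k)}|f(X_\iota)|\le C\nu e_m.$$
All multipliers are at most $C\sqrt{\log(nM)}$ in absolute value with probability $1-C/n$. On these events, replacing $h$ by $h^\circ$ changes $U'(h)-P^rh$, and the relevant bootstrap process divided by $\sqrt n$, by at most $CKe_m$.

**Step 2: linearization.** List the elements of all the nets as $h_1,\dots,h_p$, so that $\log p\le CK$. Put $\bar h_j=h_j-P^rh_j$ and define, using the stratum of $h_j$,
$$g_j=\frac rnP^{r-1}\bar h_j,\qquad D_j=\frac1N\sum_\iota(Z_\iota-p_m)\bar h_j(X_\iota),\qquad\zeta_{kj}=\frac r{nN'}\sum_{\iota\ni k}(Z_\iota^{(k)}-q_m)\bar h_j(X_\iota).$$
Let $\Theta=\sum_m\Theta^{(m)}$ be the block diagonal matrix kernel whose $m$th block has entries $(1-p_m)\bar h_j\bar h_l/N_m$. Set
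$$\tilde S=\sum_kgg^\top(X_k)+U_n(\Theta),\qquad\Sigma=\mathbb E\tilde S.$$
Then $\Sigma_{jj}\ge s_m^2/2$, so $|g_j|\le Ce_m\le C\delta\Sigma_{jj}^{1/2}$.

We have $U'(\bar h_j)=(N/\hat N)\{U_n(\bar h_j)+D_j\}$, and $\bar h_j/2$ is $\rho$-local. Lemma A.1 and Bernstein's inequality give, w.h.p.,
$$|U'(\bar h_j)|\le C\sqrt{Ke_m},\qquad\Big|U'(\bar h_j)-\sum_kg_j(X_k)-D_j\Big|\le CKe_m.\tag{9}$$

Next put $R_k=U^{(k)}(\bar h_j)-P^{r-1}\bar h_j(X_k)$ and $u_k=P^{r-1}|\bar h_j|(X_k)$. Lemma A.1, applied given $X_k$, shows that w.h.p. $|R_k|\le C\rho^{-1}(\sqrt{Ku_k/n}+K/n_m)$. Hence $R_k^2\le CK(u_k+|R_k|)/(n\rho^2)$. The averages over $k$ of $u_k$ and $|R_k|$ are at most $C$ w.h.p., because $|R_k|\le U^{(k)}(|\bar h_j|)+u_k$. Therefore
$$n^{-2}\sum_kR_k^2\le CK/n_m^2.\tag{10}$$

Given typical data, $\zeta_{kj}$ has variance at most $C/(n_m\lambda')$ and summands at most $C/\lambda'$. Its conditional $L^q$ norm is thus at most $Ce_m$, as is that of $\chi_{kj}=g_j(X_k)+\zeta_{kj}$. These variables are conditionally independent over $k$ and bounded by a power of $n$. Truncate at $Ce_m$ and apply Bernstein's inequality to the squares. W.h.p.,
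$$\Big|\Big(\sum_k\chi_{kj}^2\Big)^{1/2}-\Big(\sum_k\mathbb E[\chi_{kj}^2\mid X]\Big)^{1/2}\Big|\le C\sqrt K\,e_m,\tag{11}$$
and likewise for $\zeta$.

We now show that w.h.p. the bootstrap vector on the net, divided by $\sqrt n$, differs from a conditionally $N(0,\hat S)$ vector by a centered Gaussian vector with standard deviations at most $C\sqrt K\,e'_m$. Here $\mathbb E[\hat S\mid X]=\tilde S$, with $e_m'=e_m$ in (a) and $e_m'=e_m+(n_m\mu_m)^{-1/2}$ in (b).

*Case (a).* The coefficient of $\xi_k$ is
$$\chi_{kj}+\frac rnR_k-\frac{r\hat N^{(k)}}{nN'}U'(\bar h_j).$$
Step 1 gives $\sum_k(\hat N^{(k)}/nN')^2\le Ce_m$. By (9) and (10), the last two terms have Euclidean norm, over $k$, at most $C\sqrt K\,e_m$. In Remark 2.3, $U'(\bar h_j)$ is replaced by $-P^rh_j$, which obeys the same bound.

Direct calculation gives $\sum_k\mathbb E[\chi_k\chi_k^\top\mid X]=\tilde S-\Omega$. Here $\Omega$ is block diagonal with entries $\kappa_mU_n(\bar h_j\bar h_l)$, and the choice of $q_m$ ensures that
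$$0\le\kappa_m=\frac{1-p_m}{N_m}-\frac{r^2(1-q_m)}{nN_m'}\le\frac r{\binom nr}.$$
Thus $\Omega\succeq0$, and $\Omega_{jj}\le Cn_m^{-r}\le Ce_m^2$ w.h.p. Take $\hat S=\sum_k\chi_k\chi_k^\top+\Omega$.

*Case (b).* Before centering over $k$, the coefficient of $\xi_k$ may be taken as $(N'/\hat N^{(k)})(\chi_{kj}+rR_k/n)$. W.h.p., $\sum_kg_j(X_k)^2\le C/n_m$ and $\sum_k\mathbb E[\zeta_{kj}^2\mid X]\le C/\lambda'$. By (10) and (11), the coefficient vector is within $C\sqrt K\,e_m'$ of $(g_j(X_k))_k$. Centering is an orthogonal projection, and it moves the latter vector by at most $C\sqrt{K/(nn_m)}\le C\sqrt K\,e_m$.

The second sum in $\mathbb U^\#/\sqrt n$ differs from $\sqrt{1-p_m}\,N^{-1}\sum_\iota\xi_\iota Z_\iota\bar h_j(X_\iota)$ by a Gaussian variable. W.h.p. its standard deviation is at most
$$C(p_m+\sqrt{K/\lambda})\lambda^{-1/2}+|U'(\bar h_j)|N^{-1/2}\le Ce_m,$$
where we used $p_m/\lambda\le Cn_m^{-r}$. Take $\hat S=\sum_kgg^\top(X_k)+\sum_{m,\iota}Z_\iota^{(m)}\Theta^{(m)}(X_\iota)/N_m$.

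**Step 3: a Gaussian mixture.** For both $\mathsf L=\sum_kg(X_k)$ and $\mathsf L=\sum_k\xi_kg(X_k)$, we claim that
$$\sup_y|\mathbb E\Phi_{U_n(\Theta)}(y-\mathsf L)-\Phi_\Sigma(y)|\le CK^2\delta.\tag{12}$$

The kernels $\lambda\Theta_{jl}/C$ are $\rho$-local, and $\theta_j:=P^r\Theta_{jj}\ge\sigma_B^2/(2\lambda)$. Lemma A.1, (4) and (7) give, for $U\in\{U_n,U^\times\}$,
$$\|U(\Theta_{jj})/\theta_j-1\|_q\le C\sqrt K\delta,\qquad\|n^{-1}U^{(k)}(\Theta_{jj})\|_q\le C\delta^2\theta_j.\tag{13}$$
The first bound in Lemma A.1 also gives
$$\|U_n(\Theta_{jl})-U^\times(\Theta_{jl})\|_q\le CK\delta^2\sqrt{\theta_j\theta_l}.$$
Since (G2) is uniform in the threshold, we may replace $U_n(\Theta)$ by $U^\times(\Theta)$ in (12) at a cost of $CK^{3/2}\delta$.

This makes the covariance linear in each group. Let $\mathsf L_l$ be the part of $\mathsf L$ from the groups after $G_l$, and put
$$\Xi_l=(P^l\otimes P_{G_{l+1}}\otimes\dots\otimes P_{G_r})\Theta+(|G_1|+\dots+|G_l|)Pgg^\top.$$
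Thus $\Xi_0=U^\times(\Theta)$ and $\Xi_r=\Sigma$. Fix $l\ge1$ and condition on the later groups and their multipliers. The vector $\mathsf L_{l-1}-\mathsf L_l+N(0,\Xi_{l-1})$ has the law of an independent Gaussian plus independent centered vectors indexed by $k\in G_l$. The $k$th is $g(X_k)$ or $\xi_kg(X_k)$, plus a conditionally Gaussian vector with covariance
$$|G_l|^{-1}(P^{l-1}\otimes\delta_{X_k}\otimes P_{G_{l+1}}\otimes\dots\otimes P_{G_r})\Theta.$$
The total covariance is $\Xi_l$.

By (13) and conditional Jensen's inequality, w.h.p. $(\Xi_l)_{jj}\ge c\Sigma_{jj}$ and the standardized moment term in (G3) is at most $C\sqrt K\delta$. Hence $\mathbb E\Phi_{\Xi_{l-1}}(y-\mathsf L_{l-1})$ and $\mathbb E\Phi_{\Xi_l}(y-\mathsf L_l)$ differ by at most $CK^2\delta$. Summing over $l$ proves (12).

**Step 4: the statistic.** Given the data, $D$ is a sum of independent centered vectors with total covariance $U_n(\Theta)$. Their $j$th coordinates are at most $2/\lambda$, which w.h.p. is at most $C\delta\,U_n(\Theta_{jj})^{1/2}$ by (7) and (13). Thus (G3) and (12) give
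$$\sup_y\Big|\mathbb P\Big(\sum_kg(X_k)+D\le y\Big)-\Phi_\Sigma(y)\Big|\le CK^2\delta.\tag{14}$$

**Step 5: the bootstrap.** Standardize by the diagonal of $\Sigma$. By (11), (13) and Bernstein's inequality, the diagonals of $\tilde S$ and $\hat S$ lie in $[1/2,2]$ w.h.p. Fix $y$. We apply Proposition B.2 twice, with $L\asymp K$ and with $C\delta$ in place of $\delta$.

First condition on the data. In (a), the independent variables are the plans attached to each $k$, and $B_k=\chi_k\chi_k^\top$. In (b), they are the $Z_\iota^{(m)}$, with the corresponding summands of $\hat S$. In both cases the summands have diagonals at most $C\delta^2$ w.h.p. Moreover, $\mathbb E[\Phi_{\hat S}(y)\mid X]$ is the distribution function of a sum of independent centered vectors with total covariance $\tilde S$. By (G3), w.h.p. it is within $CK^2\delta$ of $\Phi_{\tilde S}(y)$. Hence so is $\Phi_{\hat S}(y)$.

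Next regard $\tilde S$ as a function of the data, with $B_k=gg^\top(X_k)+(r/n)U^{(k)}(\Theta)$. Then $\tilde S-B_k\succeq0$ does not depend on $X_k$, and $\sum_kB_k\preceq r\tilde S$. The diagonals are controlled by (13), and the mean $\mathbb E\Phi_{\tilde S}(y)$ by the second case of (12). We conclude that for each fixed $y$, w.h.p.,
$$|\Phi_{\hat S}(y)-\Phi_\Sigma(y)|\le CK^2\delta.\tag{15}$$

**Step 6: conclusion.** Put $y_j(t)=t/(a_m\sqrt n)$ and $\Delta_j=CKe_m'$. By Steps 1 and 2, with probability at least $1-C/n$, for all $t$,
$$\Phi_{\hat S}(y(t)-\Delta)-C/n\le\mathbb P^*(\mathbb M^\flat\le t)\le\Phi_{\hat S}(y(t)+\Delta)+C/n.$$
In (b) the same holds for $\mathbb M^\#$. The analogous bounds hold for $\mathbb M$, with the distribution function in (14).

By (G1), shifting the argument of $\Phi_\Sigma$ by $\Delta$ costs at most $CK^{3/2}\max_me_m'/s_m$, which is within the asserted bound. Choose $t_i$ with $\Phi_\Sigma(y(t_i))=i/n$ for $1\le i<n$. Apply (14) and (15) at the deterministic points $y(t_i)\pm\Delta$. Monotonicity extends the result to all $t$. ∎

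## Appendix D. Remaining proofs

### D.1. Proof of Proposition 2.4

Let $X_i$ be uniform on $[J]$, let $h_j(x,x')=J^21\{x=x'=j\}$, and take $p_1=1/2$ and $q_1=1$. The conditions hold with $a_1=1$, $\rho_1=1/J$, $A=n$ and $\nu=1$. Multiply all suprema by $\frac12\sqrt{\bar n/n}$.

Let $c_j$ be the cell counts and $x_j=(c_j-\bar n)/\sqrt{\bar n}$. Let $z$ solve $\bar\Phi(z)=1/J$, where $\bar\Phi$ is the normal tail, so that $z^2\asymp K$. Put $t=z+z^2/(4\sqrt{\bar n})$ and $\omega=z^3/\sqrt{\bar n}$. By Bernstein's inequality, with probability $1-O(1/n)$ we have $\max_j|x_j|\le Cz$ and
$$\mathbb M=\max_j\{x_j+x_j^2/(2\sqrt{\bar n})\}+O(\sqrt{K/\bar n}).$$

Slud's inequality [19] states that $\mathbb P(c_j\ge k)\ge\bar\Phi\big((k-\bar n)/\sqrt{\bar n(1-1/J)}\big)$ for integers $\bar n\le k\le n$ and $J\ge4$. Mallows' inequality [18] states that $\mathbb P(\max_jc_j<k)\le\prod_j\mathbb P(c_j<k)$. Taking $k=\lfloor\bar n+z\sqrt{\bar n(1-1/J)}\rfloor$ gives
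$$\mathbb P(\mathbb M\le t)\le\exp(-1)+O(1/n).$$

For typical data and plans, either bootstrap supremum equals $\max_j\varsigma_jZ_j+O(\sqrt{K/\bar n})$ with conditional probability $1-O(1/n)$. Here the $Z_j$ are independent standard normals and $\varsigma_j\le(c_j/\bar n)^{3/2}$. Put $t'=z+z^2/(8\sqrt{\bar n})$. The normal hazard rate is increasing and lies between $u$ and $u+1$ at $u\ge0$. Hence
$$b_j:=\bar\Phi(t'/\varsigma_j)\le J^{-1}\exp(-\omega/8+C\omega x_j^+/z).$$
Since $\omega/z\le2$, the binomial moment generating function gives $\mathbb E\exp(C\omega x_j^+/z)-1\le C\omega/z$. By Markov's inequality, $\sum_jb_j\le\exp(-\omega/16)$ with probability $1-O(1/z)$. Also $\max_jb_j\le n^{-1/2+o(1)}=o(1\wedge\omega)$. The bootstrap probability of $(-\infty,t]$ is therefore at least
$$\prod_j(1-b_j)-O(1/n)\ge\exp(-1)+c(1\wedge\omega).$$
As $\omega\asymp K^{3/2}\delta$, the claim follows. ∎

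### D.2. Proof of Theorem 3.2

Each stratum is a singleton, so (VC) holds with $K\asymp\log n$. Condition (L) holds with $\rho=|W|$ and $a=C|W|^{1/2}$.

By affine invariance, with probability at least $c|W|^r$ all $r$ covariates fall in $W$ and one is interior to the simplex of the others. Given such covariates, $\operatorname{Var}\phi(w)\ge c$. This is immediate under (C2-id). Under (C2-sg), each sign has probability at least $2^{1-r}/C_0$. So (V) holds with $\sigma_A=0$ and $\sigma_B=c$. Consequently $e_W\asymp1/(n|W|)$ and $K^2\delta\le C\varrho_n$. By (9), with probability at least $1-C/n$,
$$\max_W\sqrt n\,|U'(h_W)-P^rh_W|\le C_2\sqrt{\log n}.\tag{16}$$
The bounds (8) and (9) need only $n_m\wedge\lambda_m\ge CK$, which holds here.

(a) Concavity gives $P^rh_W\le0$, with equality for affine $f$. For the sign kernel this uses symmetry. Let $\mathcal W_0$ consist of the windows with $\sqrt n\,P^rh_W\ge-C_2\sqrt{\log n}$. Since $c_\alpha\ge0$, on (16) only these windows can cause rejection.

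Restricting the bootstrap to $\mathcal W_0$ can only lower $c_\alpha$, and centering the statistic can only raise it. Remark 2.3 applies to $\mathcal W_0$. With probability $1-C/n$, the restricted critical value therefore lies between the $(1-\alpha\mp C\varrho_n)$-quantiles of the restricted centered statistic. This gives the upper bound. For affine $f$ we have $\mathcal W_0=\mathcal W$, and the atoms of the statistic have mass at most $C\varrho_n$ by Step 6. The lower bound follows.

(b) Bound each conditional variance by the largest absolute coefficient times the sum of the absolute coefficients. By (8), Lemma A.1 and Bernstein's inequality, it is at most $Cna^2e_W\le C$ w.h.p. Hence $c_\alpha\le C\sqrt{\log(n/\alpha)}$, and (16) proves the claim.

(c) The conditional mean of $w$ is linear in $f$, nonnegative for convex $f$, and bounded by $2\sup|f|$. For the function $u_1^2$ it equals $\sum_i\tau_i(u_{i1}-u_{j1})^2$, whose integral over simplex configurations in the unit cube is a positive constant. The density bounds in (C1) complete the proof. ∎
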